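# Tight Worst-Case Area Bounds for Environment Optimization with Identical Convex Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Environment optimization rearranges obstacles, keeping their total area, so that a team of agents can reach its goals. Gao and Prorok proved that free area of order $nd$ suffices for $n$ agents that fit in circles of unit diameter and travel distances of order $d$. We determine how far this bound can be lowered for identical convex agents of any shape. The agents translate and rotate freely under a central schedule. Their starts and destinations are separated and lie in a disk of radius $d\ge C_0\sqrt n$, centered in a square of side $20d$, where $C_0$ is an absolute constant. If each agent has unit length, has width of order $w$, and may travel a distance $L\ge C_0d$, then the total free area needed in the worst case is
$$\Theta\big(\sigma\sqrt n+\sqrt{\sigma\tau}\,n^{3/4}+\tau\sqrt n\big),\qquad \sigma=wd,\quad \tau=\frac1{\log(2+\min\{1/w,L\})}.$$
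This solves a many-body form of the Kakeya needle problem up to constant factors. For online optimization, the same lower bound holds for the initial free area plus the area changed. For travel allowances ordered by priority, we give bounds that agree within a factor $O(\log n)$, and within a constant factor under a growth condition on the allowances.

## I. Introduction

A multi-agent system can be helped by changing its surroundings as well as its planner. Gao and Prorok [1], [2] study this possibility in a model where the obstacle region may be reshaped but keeps its area. The scarce resource is then the area left free. Their offline guarantee [1, Thm. 1] gives each of $n$ agents a private corridor. It requires free area $2nd_{\max}\hat r$, where $d_{\max}$ bounds the distances and each body lies in a circle of radius $\hat r$. Their prioritized guarantee [1, Thm. 3] saves area by sending agents of low priority on longer routes through shared corridors.

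Both guarantees use corridors as wide as the enclosing circle, and neither comes with a lower bound. An elongated agent can slide through a much narrower corridor, but it cannot turn there. Turning is itself cheap, as the Kakeya needle problem shows, although cheap turns require long travel. Moreover, corridors and turning places can be shared among agents. The required area therefore depends jointly on the shape of the agents, their number and the distance they may travel.

We determine this dependence for identical convex agents with separated endpoints, in the model of Sec. II. Our contributions are the following.

1. We find the worst-case total free area up to absolute constant factors, uniformly over all convex shapes. For thin agents it has an intermediate regime of growth $n^{3/4}$, which is absent for disks.
2. We show that a limit $L$ on the traveled distance has the same effect on the turning cost $\tau$ as a thickness $1/L$. The lower bound concerns the area swept by the bodies, so it also limits online optimization.
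3. We extend the bounds to travel allowances ordered by priority, with a loss of at most $O(\log n)$. Once all agents may travel $C_0d$, granting some of them polynomially longer routes saves only a constant factor.

**Related work.** The guarantees in [1], [2] rest on the well-formed infrastructures of Čáp et al. [3]. Later work optimizes environments and trajectories numerically [4] and studies the complexity of minimum obstacle displacement [5]. For disks, the order $d\sqrt n$ is essentially Few's bound on the length of a network through $n$ points [6], and we claim no novelty for that case.

For one needle, Besicovitch [7] showed that arbitrarily small area suffices for turning, and Cunningham [8] achieved this in a bounded region. Córdoba [9] proved that a set containing a $1\times w$ rectangle in every direction has area $\Omega(1/\log(1/w))$, which is sharp [10]. Variants with several segments include convex containers for their translates [11] and simultaneous rotations in which each segment separately sweeps a small area [12]. We know of no earlier tight bound on the total area needed to move $n$ thin bodies between prescribed poses.

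Several of our tools are borrowed. Lemma 1 is a quantitative version of the iterated Venetian blind construction, as used by Chang and Csörnyei [13], with evenly spaced pivots as in the sharp Kakeya examples [10]. Lemma 2 is Córdoba's second-moment argument. Exchanging a long slide for a small turn is the idea of the Pál join [7]. Counting elongated cells to obtain a growth exponent is familiar from routing problems for nonholonomic vehicles [14].

## II. Problem Formulation

Each agent is a copy of a compact convex set $K\subset\mathbb R^2$ with nonempty interior. We scale so that its smallest enclosing circle has radius $\hat r=1/2$. The center $o\in K$ of this circle is the *reference point*. Fix a point $p\in K$ on the circle, and call the line $op$ the *axis*.

Let $w\in(0,1/2]$ be the largest distance from a point of $K$ to the axis. It is within a factor 2 of the width of $K$. In the body frame, where $o=(0,0)$ and $p=(1/2,0)$,
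$$K\subset\{(x,y):x^2+y^2\le 1/4,\ |y|\le w\}.\tag{1}$$

A *$\delta$-tube on a line* is a $\frac1{20}\times\delta$ rectangle with a side of length $\frac1{20}$ on that line. The body contains a triangle with vertices $o$, $p$ and $(x_0,\pm w)$, where $|x_0|\le1/2$. This triangle contains $[\frac1{16},\frac38]\times[0,\frac w8]$ or its mirror image. Writing $|\cdot|$ for area, we get
$$|K|\ge w/4,\quad\text{and $K$ contains a $(w/10)$-tube on its axis.}\tag{2}$$

The environment is $\mathcal E=[-10d,10d]^2$. A *pose* consists of a position of the reference point and an orientation. A *task* assigns a start pose and a destination pose to each of $n$ labeled agents.

A *solution* moves the bodies continuously in $\mathcal E$ from their starts to their destinations, keeping their interiors disjoint. Motions are holonomic and centrally scheduled, with no deadline. A *slide* is a translation along the axis. The *traveled distance* of an agent is the length of the path of its reference point, and an *allowance* is an upper bound imposed on this distance.

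The *swept set* $W$ of a solution is the union of all bodies over all times. As in [1], the obstacle region can take any shape of the same area. Offline optimization can therefore accommodate a solution exactly when the free area is at least $|W|$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, $C_0$ is a sufficiently large absolute constant, and logarithms have base 2.

**Assumption 1.** The $2n$ start and destination positions lie in the disk of radius $d$ about the origin, at mutual distances of at least 2.

**Assumption 2.** We have $d\ge C_0\sqrt n$, and every allowance lies in $[C_0d,\infty]$.

The separation in Assumption 1 follows from that assumed in [1]. It already forces $d=\Omega(\sqrt n)$, so the first part of Assumption 2 only fixes a constant.

**Problem 1 (Unprioritized system).** Given $K$, $d$ and a common allowance $L$, find $\mathsf A(n,L)$, the supremum over all tasks of the infimum of $|W|$ over solutions that respect the allowance.

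**Problem 2 (Prioritized system).** Find the corresponding quantity $\mathsf A(L_1,\dots,L_n)$ when the agent of priority rank $i$ has allowance $L_i$, where $L_1\le\dots\le L_n$.

**Remark 1.** We count all free area. In [1], starting and destination regions $\mathcal S$ and $\mathcal D$, which contain a disk around every endpoint, are kept empty and are not counted. Those disks have total area of order $n$, which for thin agents can far exceed everything that is needed. Our upper bounds remain valid under the accounting of [1]. Our lower bounds apply there only after subtracting $|\mathcal S\cup\mathcal D|$.

Secs. III and IV treat Problems 1 and 2. Sec. V presents the two tools behind the results, and the appendices contain the proofs.

## III. Free Area of the Unprioritized System

Define
$$\sigma=wd,\qquad \lambda=\min\{1/w,L\},\qquad \tau=\frac1{\log(2+\lambda)},$$
$$\Phi(n,L)=\sigma\sqrt n+\sqrt{\sigma\tau}\,n^{3/4}+\tau\sqrt n.\tag{3}$$
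Up to constants, $\sigma$ is the area of one slide across the environment, and $\tau$ is the area of one full turn.

### A. Offline Environment Optimization

**Theorem 1.** *Under Assumptions 1–2, for every convex body $K$ and every $n\ge1$,*
$$c\,\Phi(n,L)\le \mathsf A(n,L)\le C\,\Phi(n,L).$$
*The lower bound holds even if agents may pass through one another.*

*Proof.* See Appendices C and D. ∎

Since $\Phi=O(d\sqrt n)$ for every shape, the order $nd$ in [1, Thm. 1] can always be lowered by a factor of order $\sqrt n$. Theorem 1 gives the exact order of the further saving for thin bodies:

| Number of agents | Order of $\mathsf A(n,L)$ | Main cost |
|---|---|---|
| $n\le(\sigma/\tau)^2$ | $\sigma\sqrt n$ | sliding |
| $n\le(\tau/\sigma)^2$ | $\tau\sqrt n$ | turning |
| $n$ above both thresholds | $\sqrt{\sigma\tau}\,n^{3/4}$ | both |

Three special cases illustrate the formula.

- If $w=1/d$ and $n\ge\log^2d$, the area is $\Theta(n^{3/4}/\sqrt{\log d})$.
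- At constant density, with $d=C_0\sqrt n$ and $n\ge w^{-2}$, the area per agent is $\Theta(\sqrt{w/\log(1/w)})$. Up to the logarithm, this is the geometric mean of the areas of the body and of its enclosing disk.
- If $n=1$ and $w\le L^{-2}$, the area is $\Theta(1/\log L)$. Thus a very thin needle needs exponentially long travel to complete a worst-case task in a small area.

### B. Online Environment Optimization

An online policy maintains a measurable free region $F(t)$ that contains the bodies at time $t$. It has *capacity* $\dot\Delta$ if $|F(t')\setminus F(t)|\le\dot\Delta\,(t'-t)$ whenever $t<t'$.

**Corollary 1.** *In the setting of Theorem 1, there is a task for which every online policy that finishes by time $T$ and respects the allowance $L$ satisfies*
$$|F(0)|+\dot\Delta\,T\ge c\,\Phi(n,L).$$

*Proof.* See Appendix E. ∎

The static layout of Theorem 1 attains this order with $\dot\Delta=0$. Moving obstacles during navigation therefore improves the worst-case value of $|F(0)|+\dot\Delta T$ by at most a constant factor.

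## IV. Free Area of the Prioritized System

We now let agents of lower priority travel farther.

**Theorem 2.** *Under Assumptions 1–2, for all allowances $L_1\le\dots\le L_n$,*
$$c\max_{1\le b\le n}\Phi(b,L_b)\ \le\ \mathsf A(L_1,\dots,L_n)\ \le\ C\sum_{j=0}^{\lfloor\log n\rfloor}\Phi(2^j,L_{2^j}).$$

*Proof.* See Appendix F. ∎

The two sides differ by a factor $O(1+\log n)$, and we do not close this gap for arbitrary allowances. It disappears unless the allowances grow very quickly.

**Corollary 2.** *Suppose in addition that the allowances are finite and that $\log L_n\le\kappa\,(n/i)^{1/3}\log L_i$ for all $i$. Then*
$$c\,\Phi(n,L_n)\le\mathsf A(L_1,\dots,L_n)\le C\kappa\,\Phi(n,L_n).$$

*Proof.* See Appendix F. ∎

The hypothesis holds whenever $L_n\le d^\kappa$. In that case $\Phi(n,L_n)$ is within a factor $O(\kappa)$ of $\Phi(n,C_0d)$. The distance bounds in [1, Thm. 3] are $O(nd)$, which is polynomial in $d$. Allowances of that size therefore save only a constant factor over a layout in which every agent travels $O(d)$.

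## V. Methodology

### A. Turning in a Small Area

The upper bound needs turns whose cost is proportional to their angle, up to a small additive term. They must also be short, and they must fit between neighboring agents.

**Lemma 1.** *From any pose and for any $|\beta|\le2\pi$, an agent can reach the pose with the same position and with orientation changed by $\beta$, by a motion with the following properties.*

*(a) It sweeps area at most $C(|\beta|+\sqrt w)\tau$.*

*(b) Its traveled distance is at most $C\lambda^{1/4}$.*

*(c) The body stays within distance $1.3$ of the initial position.*

*(d) If $|\beta|\le1/200$, the body stays in $\{|x|\le5/4,\ |y|\le13|\beta|+2w\}$, in the initial body frame.*

*Proof.* See Appendix A. ∎

We call such a motion a *turn*.

### B. Overlap of Thin Rectangles

The lower bound must rule out large savings from overlaps between the motions of different agents. The angle between two tubes is the angle in $[0,\pi/2]$ between their lines.

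**Lemma 2.** *Let $0<\delta\le\eta\le1/10$, and consider a family of $N$ $\delta$-tubes. Suppose that for every $\alpha>0$, each tube meets at most $C(1+\alpha/\eta)$ members of the family at an angle of at most $\alpha$. Then their union has area at least*
$$\frac{cN\delta}{1+(\delta/\eta)\log(1/\eta)}.$$

*Proof.* See Appendix B. ∎

### C. Origin of the Exponent

The following informal count guides both proofs. An agent that slides a distance $\ell$ and turns through an angle $\theta$ pays $w\ell+\tau\theta$. It can reach a box of poses with sides $\ell$, $\ell\theta$ and $\theta$. The boxes of $n$ scattered agents begin to meet when $\ell\theta\approx d/\sqrt n$, and little can be shared before that. Minimizing $n(w\ell+\tau\theta)$ under this constraint gives $\sqrt{\sigma\tau}\,n^{3/4}$. The other two terms of (3) arise from the limits $\theta\lesssim1$ and $\ell\lesssim d$.

## VI. Conclusion

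For identical convex agents under Assumptions 1–2, we determined the worst-case total free area up to constant factors, including its dependence on a common travel allowance. The same order bounds online policies from below, and it describes prioritized systems whose allowances do not grow too quickly. Our construction moves one holonomic agent at a time and does not address navigation time or decentralized execution. The exact order for arbitrary ordered allowances also remains open.

## Appendix A: Proof of Lemma 1

We first construct a motion of the axis and then account for the thickness of the body.

**Pivots.** Identify a nonvertical line with an affine function $f$ on $I=[-5/4,5/4]$. The *pivot* $(s,\mu)$, with center $s\in I$ and mass $\mu\in\mathbb R$, takes $f$ through the lines
$$f(x)+t\mu(x-s),\qquad 0\le t\le1.$$
A pivot is performed *on the left* or *on the right* by keeping the reference point on the moving line at abscissa $-3/4$ or $3/4$. By (1), the body then lies over the zone $Z_-=[-5/4,-1/4]$ or $Z_+=[1/4,5/4]$. The *trace* of the pivot is the part of the union of its lines that lies over its zone.

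*Claim.* For every integer $k\ge1$, a pivot $(\pm5/4,\mu)$ has the same net effect as a sequence of at most $2^{14k}$ pivots, each assigned a side, such that

- the absolute masses sum to at most $5|\mu|$;
- the union of the traces has area at most $40|\mu|/k$.

**Proof of the claim.** We use induction on $k$. If $k\le11$, keep the pivot and perform it on the side of its center. Its trace has area $|\mu|/2$.

Let $k\ge12$. By reflection, assume that the center is $s_0=-5/4$. Put $q=5/4$ and
$$s_j=s_0+\frac jk,\qquad \mu_j=\mu\,\frac{q-s_0}{q-s_j},\qquad 0\le j\le k.$$
The sequence $\mu_j$ is monotone, $\mu_k=5\mu/3$, and $|\mu_{j+1}-\mu_j|\le\frac{10}9|\mu|/k$. Comparing slopes and values at $q$ gives
$$\mu_j(x-s_j)=\mu_{j+1}(x-s_{j+1})+(\mu_j-\mu_{j+1})(x-q).\tag{4}$$

The given pivot has level 0. For $j=0,\dots,k-1$, replace each level-$j$ pivot $(s_j,2^{-j}\mu_j)$ by two repetitions of the pair
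$$\big(s_{j+1},\,2^{-j-1}\mu_{j+1}\big),\qquad\big(q,\,2^{-j-1}(\mu_j-\mu_{j+1})\big).$$
Call the first member a *child*, of level $j+1$, and the second a *connector*. By (4), the net effect is unchanged. We end with $2^k$ pivots of level $k$, which we perform on the left. There are also fewer than $2^{k+1}$ connectors, of total absolute mass $2|\mu|/3$.

The two children of a level-$j$ pivot start on its lines with parameters $0$ and $1/2$. By (4), a child's line with parameter $t$ differs from the parent's line with parameter $t/2$ or $(1+t)/2$ by
$$t\,2^{-j-1}(\mu_{j+1}-\mu_j)(x-q).$$
On $I$, this is at most $\frac32\,2^{-j}|\mu|/k$ in absolute value. Summing over levels, every line of a level-$k$ pivot is within $3\cdot2^{-j}|\mu|/k$ of a line of its level-$j$ ancestor.

Fix $x\in Z_-$ and choose $j$ with $|x-s_j|\le1/k$. Each of the $2^j$ pivots of level $j$ sweeps an interval of length at most $\frac53\,2^{-j}|\mu|/k$ on the vertical line at $x$. The level-$k$ traces therefore meet that line in measure at most $(\frac53+6)|\mu|/k$. Since $Z_-$ has length 1, their union has area at most $8|\mu|/k$.

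Apply the induction hypothesis to each connector with $k'=\lceil5k/6\rceil\le11k/12$. The total area, the total absolute mass and the number of pivots are at most
$$\frac{8|\mu|}k+\frac{40}{5k/6}\cdot\frac{2|\mu|}3=\frac{40|\mu|}k,\qquad \frac{5|\mu|}3+5\cdot\frac{2|\mu|}3=5|\mu|,\qquad 2^{k+2+14k'}\le2^{14k}.$$
This proves the claim.

**Motion of the body.** Let $|\beta|\le1/200$ and $\mu=\tan\beta$. The pivots $(-5/4,\mu/2)$ and $(5/4,\mu/2)$ take the line $y=0$ to the line $y=\mu x$. Apply the claim to both. Insert slides to change sides, to leave the origin at the beginning, and to return to it at the end.

All lines have slope at most $5|\mu|$ in absolute value, and they satisfy $|f|\le\frac{25}2|\mu|\le13|\beta|$ on $I$. The body stays within vertical distance $2w$ of its axis, and the reference point stays within $0.8$ of the origin. This proves (c) and (d).

Each vertical section of a trace is an interval, so a pivot sweeps area at most $4w$ outside its trace. A slide sweeps area at most $10w$. The whole motion therefore sweeps area $O(|\beta|/k+2^{14k}w)$ and has traveled distance $O(2^{14k})$.

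Choose $k=\max\{1,\lfloor(\log\lambda)/56\rfloor\}$. Then $1/k\le C\tau$ and $2^{14k}\le C\lambda^{1/4}$. Since $w\le1/\lambda$, we also have
$$\lambda^{1/4}w\le\lambda^{-1/4}\sqrt w\le C\tau\sqrt w.$$
This proves (a) and (b). For larger $|\beta|$, concatenate at most 1300 such motions. ∎

## Appendix B: Proof of Lemma 2

Two $\delta$-tubes at angle $\alpha$ overlap in area at most $\min\{\delta/20,\ \delta^2/\sin\alpha\}$. Fix a tube $T$.

The tubes at angle at most $\eta$ contribute $O(\delta)$ to $\sum_{T'}|T\cap T'|$. For $j\ge1$, those at angles in $(2^{j-1}\eta,2^j\eta]$ contribute $O(2^j)\cdot O(\delta^2/(2^j\eta))=O(\delta^2/\eta)$. There are $O(\log(1/\eta))$ such ranges.

Hence $g=\sum_T\mathbf 1_T$ satisfies
$$\int g=\frac{N\delta}{20},\qquad\int g^2\le CN\delta\Big(1+\frac\delta\eta\log\frac1\eta\Big).$$
By the Cauchy–Schwarz inequality, the union has area at least $(\int g)^2/\int g^2$. ∎

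## Appendix C: Proof of the Upper Bound in Theorem 1

Wide bodies are treated as disks. For thin bodies, we construct a motion that takes every agent from its start to a private slot in a depot. We then apply the same construction to the destinations, with the same slots, and run it backward. Concatenating the two motions solves the task.

**Wide bodies.** Suppose $w>10^{-6}$. Divide $[-d,d]^2$ into a $\lceil\sqrt n\rceil\times\lceil\sqrt n\rceil$ grid, and join every endpoint to a nearest grid line. This network has length $O(d\sqrt n)$, and it gives each agent a path of length $O(d)$. Translate the agents one at a time, and rotate each in place at its destination.

The open unit disks about the stationary agents are pairwise disjoint and contain neither endpoint of the moving agent. Whenever the path enters such a disk, follow the shorter boundary arc to the last point at which the path leaves it. This avoids collisions and multiplies the length by at most $\pi/2$.

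Every swept point is within $1/2$ of the network or within $3/2$ of an endpoint. Thus $|W|=O(d\sqrt n+n)=O(\sigma\sqrt n)$.

**Parameters for thin bodies.** From now on $w\le10^{-6}$. We describe routes for a group of at most $b\le n$ agents with allowance $L$. Theorem 1 uses a single group with $b=n$. Put
$$\Gamma=\sigma\sqrt b+\tau,\qquad \theta=10^{-3}\min\Big\{1,\sqrt{\frac\Gamma{b\tau}}\Big\},\qquad \ell=\frac{10^{-3}d}{\theta\sqrt b}.$$
Since $\tau\le1$ and $d\ge\sqrt b$, we have $\Gamma/(b\tau)\ge\max\{1/b,w\}$. Consequently,
$$\ell\le d,\qquad\theta\ge10^{-3}\sqrt w\ge w,\qquad bw\le\Gamma.\tag{5}$$

**Shared network.** Place $\lceil8\pi/\theta\rceil$ equally spaced *hubs* on the circle of radius $4d$ about the origin. Choose an even integer $\nu=O(b^{1/4})$ such that $M=\nu^2$ satisfies
$$\frac{2\pi}M\le\frac{\theta\ell}{30d}=\frac{10^{-3}}{30\sqrt b}.\tag{6}$$
Number the orientations $2\pi j/M$ by $j$ modulo $M$. Each hub receives three structures.

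1. *Lanes.* These are the chords of the circle through the hub in the $M$ orientations. Sliding along all of them sweeps area $O(M\sigma)=O(\Gamma)$.

2. *Turns at the hub.* Fix a turn from orientation $j$ to $j+1$ for every $j$, and a turn from $j$ to $j+\nu$ for every multiple $j$ of $\nu$. From any of the $M$ orientations, at most $2\nu$ of these turns lead to orientation 0. By Lemma 1 and (5), their total area is
$$O(\tau+M\sqrt w\,\tau)=O(\tau+\tau\sqrt{bw})=O(\tau+bw)=O(\Gamma).$$

3. *A trunk.* It starts at the hub in orientation 0 and runs radially outward to the boundary of $[-5d,5d]^2$. It then follows that boundary to the *gate* $(5d,0)$, where it ends in orientation 0. It uses a bounded number of slides and turns, so its area is $O(\sigma+\tau)=O(\Gamma)$.

The shared network has total area $O(\Gamma/\theta)$.

**Route of one agent.** Let $s=(s_x,s_y)$ be the start position. The agent first makes a *preliminary turn*, by at most $101\theta$, after which its axis has a unit direction vector $e$ with horizontal component $-a\le-100\theta$. Set $\xi=s_x-a/2$. By (1), after this turn
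$$\text{the body lies in }\{x\ge\xi-w\}.\tag{7}$$

We next find a lane that crosses the ray $s+te$ at some $t\in[3,3+\ell]$. For this paragraph, use orthonormal coordinates centered at the origin with first basis vector $e$. The points $s+te$ in question have first coordinate in $[-d,2.1d]$ and a common second coordinate $y_0\in[-d,d]$. Consecutive hubs are at most $\theta d$ apart. Hence some hub has first coordinate in $[3.8d,4d]$ and second coordinate $y_0+Y$, with $Y\in[\theta d,2\theta d]$.

Seen from $s+te$, this hub lies at angle $\psi(t)=\arctan(Y/X(t))$ from $e$, where $X(t)\in[d,5d]$ and $X'(t)=-1$. Thus
$$0<\psi(t)\le2\theta,\qquad\psi'(t)=\frac Y{X(t)^2+Y^2}\ge\frac\theta{30d}.$$
By (6), there is $t\in[3,3+\ell]$ for which $s+te$ lies on a lane of this hub.

The agent slides to that point, turns by $\psi(t)$ onto the lane, and slides to the hub. Since $M$ is even, its orientation is one of the $M$ chosen ones, whichever end of the body leads. It then turns to orientation 0 and follows the trunk to the gate.

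**Region used by the route.** We show that, after the preliminary turn, the body stays in
$$\{z:\|z-s\|<3/2\}\ \cup\ \{x<\xi-w\}\ \cup\ \{z:\|z\|>2d\}.\tag{8}$$
Write points of the body as $s+ue+ve^\perp$.

- During the first slide, $u\ge-1/2$ and $|v|\le w$. Points with $u\le1$ belong to the first set in (8). Points with $u>1$ have $x\le\xi-a/2+w<\xi-w$.
- During the turn onto the lane, Lemma 1(d) and (5) give $u\ge7/4$ and $|v|\le28\theta$. Hence $x\le\xi-\frac54a+28\theta<\xi-w$.
- The direction of travel along the lane has horizontal component at most $-a+2\theta<0$. The body therefore remains in $\{x<\xi-w\}$.
- At the hub and on the trunk, the body lies in the third set in (8).

The entire route to the gate also lies in $[-5d-2,5d+2]^2$.

**Depot.** Place slots of orientation 0 at the positions $(6d+4i+2,\,3wj)$, for $1\le i,j\le\lceil\sqrt n\rceil$. They lie in $\mathcal E$ by Assumption 2. To reach slot $(i,j)$ from the gate, slide to $(6d+4i,0)$, translate vertically to height $3wj$, and slide by 2.

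By (1), this motion avoids every other slot, whichever slots are occupied. Together, these motions sweep area $O(\sigma+nw)=O(\sigma\sqrt n)$.

**Schedule.** First perform all preliminary turns, one at a time. They are collision-free by Lemma 1(c) and Assumption 1.

Then send the agents to their slots one at a time, in nondecreasing order of $\xi$. Consider the moving agent, with start $s$ and value $\xi$. By (7), every waiting body lies in $\{x\ge\xi-w\}$. It also lies at distance at least $3/2$ from $s$ and within $2d$ of the origin. It is therefore disjoint from the set (8) and from the motions beyond the gate. Bodies already in the depot lie in $\{x>6d\}$, which the route to the gate does not enter. No collision occurs.

**Area and distance.** By Lemma 1 and (5), the two private turns and the private slide of one agent sweep area $O(\theta\tau+w\ell+w)$. Since $bw\ell\le\Gamma/\theta$ and $bw\le\Gamma$, the routes of the group, including the shared network, have area
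$$O\Big(b\theta\tau+\frac\Gamma\theta\Big)=O\big(\Gamma+\sqrt{b\tau\Gamma}\big)=O(\Phi(b,L)).\tag{9}$$

Each agent makes $O(\nu)=O(\sqrt d)$ turns and otherwise travels $O(d)$. Its total distance over both halves of the solution is at most $C(d+\sqrt d\,L^{1/4})$. This is at most $L$ when $L\ge C_0d$ and $C_0$ is large. Taking $b=n$ in (9) and adding the depot completes the proof. ∎

## Appendix D: Proof of the Lower Bound in Theorem 1

We place the agents on a grid and choose their orientations so that many of them have separated windows of poses. An agent can leave its window only by sliding far or by changing its axis. In either case we extract tubes from the swept set and apply Lemma 2.

**The task.** Let $h=d/(10\sqrt n)\ge10$. Take as start positions any $n$ of the points
$$(-d/2+jh,\ kh),\qquad 0\le j,k<\lceil\sqrt n\rceil.$$
Each destination pose is obtained from the start pose by adding $(d/2,0)$ to the position and $\pi/2$ to the orientation. Assumption 1 holds. The start orientations will be chosen below.

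**The first term.** For each integer $0\le j\le h/8$, every agent passes through a position at distance $2j$ from its start. The bodies at these positions, over all agents and all $j$, are disjoint. By (2),
$$|W|\ge nhw/32=\sigma\sqrt n/320.\tag{10}$$
If $\tau<100hw=10\sigma/\sqrt n$, then $\Phi\le C\sigma\sqrt n$ and we are done.

Assume therefore that $\tau\ge100hw$, and put
$$\ell=\min\{30d,\sqrt{\tau h/w}\}\ge10h,\qquad\theta=h/\ell.$$
Then
$$\theta\le\frac1{10},\qquad\theta^2\ge\frac{hw}\tau\ge w,\qquad\theta\ge\frac1{300\sqrt n}\ge\frac1L.\tag{11}$$
Moreover,
$$n\tau\theta=\max\big\{\tau\sqrt n/300,\ \sqrt{\sigma\tau/10}\;n^{3/4}\big\}.$$
In view of (10), it remains to choose orientations for which every solution satisfies
$$|W|\ge c\,n\tau\theta.\tag{12}$$

**Choice of orientations.** Let $Q_i$ be the box $[-2\ell,2\ell]\times[-2h,2h]$ in the initial body frame of agent $i$. Say that two agents *conflict* if their boxes intersect and their initial axes make an angle of at most $4\theta$.

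If $j$ conflicts with $i$, then the start of $j$ lies in $[-5\ell,5\ell]\times[-12h,12h]$ in the frame of $i$. This rectangle contains $O(\ell/h)=O(1/\theta)$ grid points.

Choose the orientations independently and uniformly. Given the orientation of $i$, each of these candidates satisfies the angle condition with probability $8\theta/\pi$. The conflict graph thus has expected average degree $O(1)$. Fix orientations for which the average degree is $O(1)$. By Turán's theorem, there is a set $\mathcal I$ of at least $cn$ agents without conflicts.

**Leaving the window.** Consider any solution and any $i\in\mathcal I$, and work in the initial frame of $i$. As long as the axis is not vertical, write it as $y=f_t(x)$. Stop the motion at the first time $t^*$ at which one of the following holds:

- *(sliding exit)* the reference point has abscissa $\pm\ell$;
- *(turning exit)* $|f_t(2\ell)|=h$ or $|f_t(-2\ell)|=h$.

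Until then, the slope of the axis is at most $\theta/2$ in absolute value, and the reference point lies in $[-\ell,\ell]\times[-h,h]$. The time $t^*$ exists because the final axis is vertical.

All tubes selected for agent $i$ will lie in the set it sweeps up to time $t^*$. They will have slope at most $\theta/2$ in absolute value, and diameter less than 1.

Let $T$ be any selected tube. If $T$ meets a tube of agent $j$, then $T\subset Q_j$. The agents in $\mathcal I$ with this property therefore have initial axes at mutual angles greater than $4\theta$. Consequently,
$$\text{at most }2+\alpha/\theta\text{ agents of }\mathcal I\text{ have a tube meeting }T\text{ at an angle of at most }\alpha.\tag{13}$$
At least half of the agents in $\mathcal I$ make the same type of exit. We consider the two types in turn.

**Sliding exits.** Since $\mathcal E$ has diameter less than $30d$, a sliding exit implies $\ell=\sqrt{\tau h/w}$. Hence $w\ell=\tau\theta$.

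For each agent with a sliding exit, choose at least $\ell/2$ poses whose reference abscissae are distinct even integers. By (2), each contains a $(w/10)$-tube. A given tube meets at most one selected tube of each agent. By (13), Lemma 2 applies with $\delta=w/10$ and $\eta=\theta$.

By (11), $(\delta/\eta)\log(1/\eta)\le\theta\log(1/\theta)\le1$. We obtain $|W|\ge cn\ell w=cn\tau\theta$, which is (12).

**Turning exits: extraction of tubes.** Let $x_*\in\{-2\ell,2\ell\}$ be the abscissa at which the exit occurs. Define the *label* of a line $f$ to be $f(x_*)/\ell$. Up to time $t^*$, the labels of the axis cover an interval $U$ of length $\theta$. Put
$$\delta=\max\Big\{\frac w{10},\frac\theta{4000L}\Big\}\le\theta.$$

*Claim.* For every $u$ in a subset of $U$ of measure at least $\theta/2$, the set swept up to time $t^*$ contains a $\delta$-tube on a line with label $u$ and absolute slope at most $\theta/2$.

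If $\delta=w/10$, the claim follows from (2). Otherwise $L$ is finite. Divide $[0,t^*]$ into at most $13L$ intervals, in each of which the reference point travels at most $1/12$.

For such an interval $[t',t'']$, let $J$ be the interval between the labels of $f_{t'}$ and $f_{t''}$, and let $\gamma$ be its length. The intervals $J$ cover $U$. Those with $\gamma<\theta/(26L)$ have total length at most $\theta/2$. It therefore suffices to treat a label $u\in J$ when $\gamma\ge\theta/(26L)$.

The segment $op$ has horizontal extent at least $0.49$, and it points in the positive $x$-direction throughout. Hence its horizontal projection contains a fixed interval $X$ of length $0.4$ during all of $[t',t'']$. By the intermediate value theorem, the swept set contains the whole region between $f_{t'}$ and $f_{t''}$ over $X$.

Let $g=f_{t''}-f_{t'}$ and $G=\max_X|g|$. The affine function $g$ has $|g'|\le5G$, so
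$$\gamma\ell=|g(x_*)|\le G+5G(3\ell+1)\le16G\ell.$$
The maximum $G$ is attained at an endpoint of $X$. On the adjacent subinterval $X'$ of length $0.1$, the function $g$ has constant sign and satisfies $|g|\ge G/2\ge\gamma/32$.

Some convex combination $f$ of $f_{t'}$ and $f_{t''}$ has label $u$. Over $X'$, on one fixed side of $f$, the swept set contains a strip of vertical thickness at least
$$\gamma/64\ge\theta/(1664L)\ge2\delta.$$
Since $f$ has absolute slope at most $\theta/2\le1/20$, this strip contains a $\delta$-tube on $f$. The claim follows.

**Turning exits: overlap.** For each agent with a turning exit, choose a maximal $\delta$-separated set of labels from the claim, and select one tube for each label. This gives at least $\theta/(4\delta)$ tubes per agent.

Fix a selected tube $T$ and an agent $j$, and consider the tubes of $j$ that meet $T$ at an angle of at most $\alpha$. Their lines pass within $C(\delta+\alpha)$ of the center of $T$, which lies in $Q_j$. In the frame of $j$, their slopes differ by at most $C\alpha$. Their labels therefore differ by at most $C(\delta+\alpha)$, and also by at most $\theta$. Hence there are at most $C(1+\min\{\alpha,\theta\}/\delta)$ such tubes.

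Multiplying by the bound in (13) and using $\delta\le\theta$, we find that $T$ meets at most $C(1+\alpha/\delta)$ selected tubes at an angle of at most $\alpha$. Lemma 2 with $\eta=\delta$ gives
$$|W|\ge\frac{c\,n\theta}{\log(1/\delta)}.$$
By (11), $\delta\ge c\max\{w,L^{-2}\}\ge c\lambda^{-2}$, so $\log(1/\delta)\le C/\tau$. This proves (12). No step of the argument used the absence of collisions between agents. ∎

## Appendix E: Proof of Corollary 1

Take the task of Appendix D. For any times $0=t_0<\dots<t_k\le T$, the union of the sets $F(t_j)$ has area at most $|F(0)|+\dot\Delta T$.

Let $W^\circ$ be the union of the interiors of the bodies over all times. It is covered by countably many of these interiors, so $|W^\circ|\le|F(0)|+\dot\Delta T$.

Every point of $W$ belongs to a convex body whose interior lies in $W^\circ$. Thus $W^\circ$ has positive lower density at every point of $W$, and the Lebesgue density theorem gives $|W\setminus W^\circ|=0$. The result follows from $|W|\ge c\,\Phi(n,L)$. ∎

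## Appendix F: Proofs of Theorem 2 and Corollary 2

**Lower bound.** Fix $b$, and give the first $b$ agents the task of Appendix D for $b$ agents and allowance $L_b$. Its endpoints lie in the upper half-plane. Place the remaining endpoints on a grid of spacing 2 in $[-d/2,d/2]\times[-d/2,-2]$, which has room by Assumption 2. Each of the first $b$ agents travels at most $L_b$, so these agents alone sweep area at least $c\,\Phi(b,L_b)$.

**Upper bound.** For wide bodies, Appendix C gives area $O(\sigma\sqrt n)$ with distances $O(d)$. This area is at most a constant times the last term of the sum.

For thin bodies, let group $j$ consist of the ranks $2^j\le i<2^{j+1}$. Construct its network and routes as in Appendix C, with $b=2^j$ and $L=L_{2^j}$. Use one depot for all groups.

Properties (7) and (8) hold for every agent, whichever network it uses. The schedule of Appendix C is therefore collision-free when all agents are ordered together by $\xi$. Each agent in group $j$ travels at most $L_{2^j}$, which is within its allowance. Summing (9) over the groups and adding the area $O(\sigma\sqrt n)$ of the depot proves Theorem 2. ∎

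**Corollary 2.** Let $\tau_i$ be the value of $\tau$ for the allowance $L_i$. Then
$$1\le\frac{\tau_i}{\tau_n}\le\frac{\log(2+L_n)}{\log(2+L_i)}\le2\kappa\,(n/i)^{1/3}.$$
By (3),
$$\Phi(i,L_i)\le\sqrt{\frac in}\;\frac{\tau_i}{\tau_n}\,\Phi(n,L_n)\le2\kappa\,(i/n)^{1/6}\,\Phi(n,L_n).$$
The sum in Theorem 2 is thus at most $C\kappa\,\Phi(n,L_n)$. The lower bound is the case $b=n$ of that theorem. ∎
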